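# Sharp Rates for Admissible Variable-Basis Schemes in Function Approximation and Functional Optimization

Claude

*Autonomous unpublished manuscript*

Variable-basis schemes are studied when the approximator must obey the same pointwise constraint as the function to be approximated. Without constraints, $n$ sigmoidal units approximate Barron's class with error $O(n^{-1/2})$, whatever the dimension $d$ and the input measure. It is proved that, under a nonnegativity constraint, the optimal rate of this kind is $\Theta((\ln n)^{-2})$. The lower bound holds on the unit cube as soon as $d\ge n^{1+\delta}$, for arbitrary ridge functions with unrestricted weights, and this range of $d$ is essentially the largest possible. Logarithmic lower bounds also hold for box, monotonicity, and convexity constraints. For independent variables and interval constraints, a polynomial dimension-independent rate is recovered.

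## 1. Introduction

A functional optimization problem consists of a cost functional and a set of admissible functions. In applications, admissibility is often a pointwise requirement: flows are nonnegative, controls stay within the range of an actuator, and value functions are monotone or concave. The *extended Ritz method* [2, 3] minimizes the functional over the admissible linear combinations of $n$ variable basis functions.

The main theoretical support for the method is Barron's theorem [4], which gives the $\mathcal L_2$-rate $n^{-1/2}$ with a constant independent of the number of variables and of their distribution. Gnecco [1] compared this rate with those of fixed-basis schemes and transferred the comparison to functional optimization. The transfer [1, Section 3] assumes that the approximating sets lie in the admissible set, which Barron's theorem does not guarantee.

In [3], admissibility is obtained for convex sets with nonempty interior, but pointwise constraints typically define sets with empty interior in $\mathcal L_2$. Supnorm estimates [5–7] can enforce such constraints, at the price of a factor that grows with $d$. Later refinements of Barron's rate [8–10] concern unconstrained approximation. Thus it seems to have remained open whether the dimension-independent rate survives when suboptimal solutions must be admissible.

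This paper shows that it does not, and determines what replaces it. With a sign constraint, the dimension-independent number of units needed for error $\varepsilon$ rises from $O(\varepsilon^{-2})$ to $\exp(\Theta(\varepsilon^{-1/2}))$. The main contributions are Propositions 2.3 and 2.4, with consequences in Propositions 3.1 and 3.2. In the known depth separations [11, 12], the target itself is hard to approximate. Here the target is easy, and the whole difficulty comes from admissibility.

The lower bound adapts several ideas from complexity theory: splitting each variable among blocks of coordinates [13], testing nonnegative functions against distributions that exist only locally [14], quadratic forms built from codes [15], and polynomial extrapolation [16].

Section 2 contains the approximation bounds, Section 3 applies them to functional optimization, and Section 4 discusses their scope.

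## 2. Comparison of Bounds for Unconstrained and Admissible Approximation

Let $B\subset\mathbb R^d$ be bounded with $0\in B$, and let $|\omega|_B:=\sup_{x\in B}|\langle\omega,x\rangle|$. Barron's class $\Gamma_{B,C}$ consists of the real functions
$$f(x)=\int e^{i\langle\omega,x\rangle}\hat f(d\omega)\quad\text{with}\quad\int|\omega|_B\,|\hat f|(d\omega)\le C .$$
We also use the submultiplicative norm $\|f\|_A:=\int(1+\|\omega\|_1)|\hat f|(d\omega)$.

Fix a Borel function $\sigma$ with $|\sigma|\le1$, $\sigma(-\infty)=0$, and $\sigma(+\infty)=1$. Define
$$\mathcal N_n:=\Big\{c_0+\sum_{l=1}^nc_l\,\sigma(\langle a_l,x\rangle+b_l)\Big\}\ \subset\ \mathcal R_n:=\Big\{\sum_{l=1}^n\sigma_l(\langle a_l,x\rangle)\Big\},$$
where the $\sigma_l$ are arbitrary locally bounded Borel functions. No bound is imposed on any parameter.

For a closed interval $I$, let $X_I$ be the set of functions $g\in\mathcal L_2(\mu)$ with $g(B)\subseteq I$, where $\mu$ is a probability measure on $B$. The *admissible error* is
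$$e_n(f,I,\mu):=\inf\{\|f-g\|_{\mathcal L_2(\mu)}:g\in\mathcal N_n\cap X_I\}.$$
The letter $c$ denotes positive constants that may change from line to line. They are absolute in Sections 2.1 and 2.2.

### 2.1. Bounds without Constraints

As in [4], normalizing $|\omega|_B|\hat f|(d\omega)$ shows that each $f\in\Gamma_{B,C}$ satisfies
$$f(x)=f(0)+C\,\mathbb E\,\varphi(\langle v,x\rangle),\qquad x\in B. \tag{2.1}$$
Here $(v,\varphi)$ is random, $|v|_B\le1$, and $\varphi(t)=\alpha(\cos(rt+\theta)-\cos\theta)/r$ with $r>0$ and $0\le\alpha\le1$. In particular, $\varphi(0)=0$ and $|\varphi'|\le1$.

**Theorem 2.1** (see [4, Theorem 1]). *For every $f\in\Gamma_{B,C}$, $\mu$, and $n$, some $g\in\mathcal N_n$ satisfies $\|f-g\|_{\mathcal L_2(\mu)}\le2C/\sqrt n$.*

**Theorem 2.2** (cf. [5–7]). *For every $f\in\Gamma_{B,C}$ and $n$, some $g\in\mathcal N_n$ satisfies $\sup_B|f-g|\le cC\sqrt{d/n}$.*

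Since the published versions differ in their hypotheses on $\sigma$, we recall the argument. By (2.1),
$$f(x)=c_0+\mathbb E\big[2C\varphi'(s)\mathbf 1(\langle v,x\rangle>s)\big],$$
with $s$ independent and uniform on $[-1,1]$. The half-spaces $\{\langle v,x\rangle>s\}$ and the slabs $\{|\langle v,x\rangle-s|\le1/n\}$, indexed by $x$, have Vapnik–Chervonenkis dimension $O(d)$. Hence some sample of size $n$ reproduces $f$ uniformly within $cC\sqrt{d/n}$ and puts a fraction at most $c\sqrt{d/n}$ of its points in each slab. Finally, replace the step function by $\sigma(L\,\cdot)$, which for large $L$ differs from it by at most $1/n$ outside $[-1/n,1/n]$.

### 2.2. Upper Bounds under Pointwise Constraints

**Proposition 2.3.** *Let $f\in\Gamma_{B,C}\cap X_I$ and $n\ge2$.*

(i) *One has $e_n(f,I,\mu)\le cC\sqrt{d/n}$.*

(ii) *For every $I$ one has $e_n(f,I,\mu)\le cC/\ln n$. If $I$ is a half-line, then*
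$$e_n(f,I,\mu)\le\frac{cC}{(\ln n)^2}. \tag{2.2}$$

(iii) *If $B=[0,1]^d$ and $\mu$ is a product measure, then $e_n(f,I,\mu)\le cCn^{-1/4}$.*

*Proof.* Suppose that the values of $g\in\mathcal N_n$ on $B$ lie within $\varepsilon$ of $I$. Some affine map sends the $\varepsilon$-neighborhood of $I$ into $I$ and moves its points by at most $\varepsilon$. So $g$ can be made admissible at uniform cost $\varepsilon$. Together with Theorem 2.2, this proves (i).

(ii) After scaling, reflecting, and shifting $f$, and shrinking $I$, we may assume that $C=1$ and $\inf_Bf=\min I=0$. Then $f(0)\le1$ and $0\le f\le2$ on $B$.

Let $p\ge2$ be an integer and $m=p^6$. By (2.1), Hoeffding's inequality, and Fubini's theorem, there is a function
$$f_m(x)=f(0)+\frac1m\sum_{j=1}^m\varphi_j(\langle v_j,x\rangle)\in[-1,2]$$
such that $|f_m-f|\le p^{-2}$ outside a set of $\mu$-measure at most $2e^{-p^2/2}$.

Let $I=[0,\infty)$. With $T_p$ the Chebyshev polynomial, put
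$$U(t):=t+\frac3{2p^2}\Big(1+T_p\big(1-\tfrac{2t}3\big)\Big).$$
On $[0,3]$ one has $0\le U(t)-t\le3p^{-2}$. For $t<0$, the inequality $T_p(1+y)\ge1+p^2y$, $y\ge0$, gives $U(t)\ge0$. Since $U$ has degree $p$ and is bounded by an absolute constant on $[0,1]$, the absolute values of its coefficients sum to at most $e^{cp}$. Therefore $h:=U(f_m+p^{-2})$ is nonnegative on $B$, and
$$\|h-f\|_{\mathcal L_2(\mu)}\le5p^{-2}+e^{cp-p^2/4}\le cp^{-2}.$$

Each $\varphi_j$ agrees on $[-1,1]$ with a function of norm $\|\cdot\|_A\le c$. This is immediate for $r\ge1$. For $r<1$, multiply $\varphi_j$ by a fixed smooth cutoff and use the boundedness of its first three derivatives. By submultiplicativity,
$$h(x)=\tilde h(\langle v_1,x\rangle,\dots,\langle v_m,x\rangle)\ \text{ on }B,\qquad\tilde h\in\Gamma_{[-1,1]^m,\,e^{cp}}.$$
Theorem 2.2 in dimension $m$ gives $g\in\mathcal N_n$ with $\sup_B|g-h|\le e^{cp}p^3/\sqrt n$. This is at most $cp^{-2}$ for $p=2+\lfloor c_1\ln n\rfloor$ and $c_1$ small. Making $g$ admissible proves (2.2).

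For general $I$, Jackson's theorem gives a polynomial $U$ of degree $p$ that is within $c/p$ of the projection onto $I$ on $[-1,3]$. The same argument then gives error $c/p$.

(iii) Put $w_i:=\int|\omega_i||\hat f|(d\omega)$, so that $|\partial_if|\le w_i$ and $\sum_iw_i\le2C$. Keep the $m=\min\{d,\lceil\sqrt n\rceil\}$ variables with the largest $w_i$, and average $f$ over the others. The resulting function $h$ belongs to $\Gamma_{[0,1]^m,C}$ and takes values in $I$. By the Efron–Stein inequality, $\|f-h\|^2_{\mathcal L_2(\mu)}$ is at most the sum of the discarded $w_i^2$, hence at most $4C^2/m$. Now apply (i) to $h$. □

### 2.3. Lower Bounds under Pointwise Constraints

The next result shows that (2.2) cannot be improved, even on the cube and with arbitrary ridge functions.

**Proposition 2.4.** *For every $\delta\in(0,1]$ there are $c_\delta>0$ and $n_\delta$ with the following property. Let $n\ge n_\delta$, $d\ge n^{1+\delta}$, and $C>0$. There exist a trigonometric polynomial $f$, nonnegative on $\mathbb R^d$, with*
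$$\sum_\omega|\hat f(\omega)|(1+\|\omega\|_1)^2\le C, \tag{2.3}$$
*and probability measures $\mu_1,\mu_2$ on $[0,1]^d$ with smooth densities, such that for every $g\in\mathcal R_n$*
$$\|f-g\|_{\mathcal L_2(\mu_1)}\ge\frac{c_\delta C}{(\ln n)^2}\qquad\text{if }g\ge0\text{ on }[0,1]^d, \tag{2.4}$$
$$\|f-g\|_{\mathcal L_2(\mu_2)}\ge\frac{c_\delta C}{\ln n\,\ln\ln n}\qquad\text{if }0\le g\le C\text{ on }[0,1]^d. \tag{2.5}$$

By (2.3), $f\in\Gamma_{[0,1]^d,C}$ and $0\le f\le C$. Thus, for large $d$ and $C/\varepsilon$, the number $n^*$ of units that guarantees error $\varepsilon$ on the cube under a sign constraint, for all $\mu$, satisfies
$$\min\big\{\lfloor d^{1/(1+\delta)}\rfloor,\ e^{c'_\delta\sqrt{C/\varepsilon}}\big\}\ \le\ n^*\ \le\ \min\big\{c\,d\,(C/\varepsilon)^2,\ e^{c\sqrt{C/\varepsilon}}\big\}. \tag{2.6}$$

The proof constructs measures, indexed by $u<1/2$, under which $f$ has mean close to $1/2-u$. The mean of $g$ is close to a polynomial $G(u)$ of moderate size. A sum of $n$ ridge functions cannot detect that the family ends at $u=1/2$, so $G$ stays nearly nonnegative beyond that point. This forces $G$ to deviate from $1/2-u$ before it.

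From now on, constants may depend on $\delta$, and $n$ is large. Set
$$\eta:=(\ln n)^{-3},\quad Q:=\lceil1/\eta\rceil,\quad k:=2+\lceil32/\delta\rceil,\quad N:=\lceil n^{1+\delta/4}\rceil,\quad u_0:=\tfrac12-3\eta,$$
and let $q$ be the power of two in $[n^{1+\delta/2},2n^{1+\delta/2})$.

**Averages of ridge functions.** Let $\mathcal F(t)=\sum_{|l|<Q}(1-|l|/Q)e^{2\pi ilt}$ be the Fejér kernel, and put
$$\nu_\pm(t):=\frac{(1-\cos2\pi t)\big(1+Q\mathcal F(t\mp\frac14)\big)}{Q+1},\qquad t\in[0,1].$$
These are probability densities and trigonometric polynomials of degree $Q$, with double zeros at $0$ and $1$. They satisfy
$$\nu_+(1-t)=\nu_-(t),\qquad\frac{\sin^2\pi t}Q\le\nu_\pm(t)\le2Q,\qquad\int_0^1\nu_\pm(t)\sin2\pi t\,dt=\pm\frac{Q-1}{Q+1}. \tag{2.7}$$
Write $\nu:=(\nu_++\nu_-)/2$, $\psi:=(\nu_+-\nu_-)/2$, and $\chi:=\psi/\nu$, so that $|\chi|\le1$.

Consider points $x=(x_{ij})_{i\le D,\,j\le k}$ of $[0,1]^{kD}$, and let $\Lambda:=\nu^{\otimes kD}$. For $z\in\{\pm1\}^D$, define a probability measure $\Lambda_z$ as follows. Choose signs $b_{ij}$ uniformly subject to $\prod_jb_{ij}=z_i$ for all $i$, then draw the $x_{ij}$ independently from $\nu_{b_{ij}}$.

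The density of $\Lambda_z$ with respect to $\Lambda$ is $\prod_i(1+z_i\prod_j\chi(x_{ij}))$. With $\chi_S(y):=\prod_{i\in S}\chi(y_i)$, it follows that
$$\int g\,d\Lambda_z=\sum_{S\subseteq\{1,\dots,D\}}g_S\prod_{i\in S}z_i,\qquad g_S:=\langle g,\chi_S^{\otimes k}\rangle_{\mathcal L_2(\Lambda)}. \tag{2.8}$$

**Lemma 2.5.** *For every $D$ and $g\in\mathcal R_n$, there is a set $J$ with $|J|\le kN$ such that*
$$\sum_S|g_S|\le n^3\|g\|_{\mathcal L_2(\Lambda)},\qquad\sum_{S\not\subseteq J}|g_S|\le n^{-1}\|g\|_{\mathcal L_2(\Lambda)}.$$

*Proof.* Split each direction $a_l$ of $g$ into blocks $a_l^1,\dots,a_l^k\in\mathbb R^D$. Let $V_j$ be the closed span, in complex $\mathcal L_2(\nu^{\otimes D})$, of the waves $e^{i\xi\langle a_l^j,y\rangle}$ with $\xi\in\mathbb R$ and $l\le n$. Let $\Pi_j$ be the orthogonal projection onto $V_j$.

Exponentials span a dense subspace of $\mathcal L_2$ for any finite measure on the line, and plane waves factor over the blocks. Hence $g\in V_1\otimes\dots\otimes V_k$, and
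$$|g_S|\le\|g\|\prod_j\|\Pi_j\chi_S\|\le\frac{\|g\|}k\sum_j\|\Pi_j\chi_S\|^k. \tag{2.9}$$
Fix $j$ and put $\beta_S:=\|\Pi_j\chi_S\|^2\le1$. We prove two estimates.

First, for every set $Y$ of indices,
$$\sum_{S\subseteq Y}\beta_S\le n(2Q|Y|+1). \tag{2.10}$$
The $\chi_S$ are orthogonal with norms at most one. So $h\mapsto(\langle h,\chi_S\rangle)_{S\subseteq Y}$ is a contraction on $V_j$. The left side of (2.10) is its squared Hilbert–Schmidt norm, which is at most its rank.

For $w\in\{\nu,\psi\}$, termwise integration gives
$$\int_0^1w(t)e^{i\omega t}dt=E(\omega)p_w(\omega),\qquad E(\omega):=\frac{e^{i\omega}-1}{\prod_{|l|\le Q}(\omega+2\pi l)},$$
where $E$ is entire and $p_w$ is a polynomial of degree at most $2Q$. The image of $e^{i\xi\langle a,y\rangle}$ is therefore a scalar function of $\xi$ times a vector polynomial in $\xi$ of degree at most $2Q|Y|$. Each of the $n$ directions thus contributes at most $2Q|Y|+1$ to the rank. This proves (2.10).

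Second, let $A$ be the orthogonal projection of $\mathbb R^D$ onto the span of $a_1^j,\dots,a_n^j$. We claim that
$$\beta_S\le cQ^{10}A_{ii}\qquad\text{for every }i\in S. \tag{2.11}$$
We may assume that $A_{ii}\le1/2$. Let $h$ be a finite combination of the waves spanning $V_j$. Since $\nabla h=A\nabla h$,
$$(1-A_{ii})\partial_ih=\sum_{m\ne i}A_{im}\partial_mh.$$
Let $w_m=\psi$ for $m\in S$ and $w_m=\nu$ otherwise, and let $\Psi(t):=\int_0^t\psi$. All these functions vanish at $0$ and $1$. Integrating by parts in $y_i$ and then in $y_m$ gives
$$\langle h,\chi_S\rangle=\frac1{1-A_{ii}}\sum_{m\ne i}A_{im}\langle h,\rho_m\rangle,\qquad\rho_m:=\frac\Psi\nu(y_i)\,\frac{w_m'}\nu(y_m)\prod_{l\ne i,m}\frac{w_l}\nu(y_l).$$

By (2.7) and Bernstein's inequality, $|\Psi(t)|\le Q\sin\pi t$ and $|w_m'(t)|\le cQ^3\sin\pi t$. Hence $\int\Psi^2/\nu\le Q^3$ and $\int(w_m')^2/\nu\le cQ^7$, so $\|\rho_m\|^2\le cQ^{10}$. The $\rho_m$ are orthogonal, because $w_mw_m'/\nu$ is odd about $1/2$. Since $\sum_mA_{im}^2=A_{ii}$, (2.11) follows.

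Order the indices so that $A_{ii}$ is nonincreasing. Then $A_{ii}\le n/i$, because $\operatorname{tr}A\le n$. Let $J_j$ consist of the first $\min\{N,D\}$ indices. Group the sets $S\not\subseteq J_j$ by the condition $m<\max S\le2m$, for $m=N,2N,4N,\dots$. By (2.10) and (2.11),
$$\sum_{S\not\subseteq J_j}\beta_S^{k/2}\le\sum_m5nQm\Big(\frac{cQ^{10}n}m\Big)^{k/2-1}\le n^{2+\delta/4-4+o(1)}\le\frac1n.$$
The sets $S\subseteq J_j$ contribute at most $n(2QN+1)\le n^3-1$. Take $J=\bigcup_jJ_j$ and use (2.9). □

**An inequality that cannot be detected locally.** Let $\mathcal P$ be the space of polynomials of degree less than $q/2$ over the field $\mathbb F_q$, and let $\Omega:=\mathbb F_q\setminus\{0\}$. A nonzero $P\in\mathcal P$ has at most $q/2-1$ roots, so
$$F(P):=\frac12-\frac{|\{y\in\Omega:P(y)=0\}|}{|\Omega|}+\mathbf 1(P(0)=0)\ \ge\ 0\qquad\text{for all }P\in\mathcal P. \tag{2.12}$$

A *form* is an $\mathbb F_2$-linear map $\ell:\mathcal P\to\mathbb F_2$. A set $Z\subseteq\Omega$ *carries* $\ell$ if $\ell(P)=0$ whenever $P$ vanishes on $Z$. Let $t(\ell)$ be the least size of a carrier.

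If $|Y|\le q/2$, the values of $P$ on $Y$ can be prescribed freely. A form carried by $Y$ is then uniquely a sum $\sum_{y\in Y}\ell_y(P(y))$ with $\mathbb F_2$-linear $\ell_y$. Consequently:

(∗) *If $|Y|\le q/2$ and $Y$ carries $\ell$, then a subset of $Y$ carries $\ell$ exactly when it contains $\{y:\ell_y\ne0\}$.*

For $T\subseteq\Omega$ and $u\in[0,1]$, choose $Z\subseteq T$ by keeping each point independently with probability $u$. Then choose $P$ uniformly among the elements of $\mathcal P$ that vanish on $Z$. Denoting the expectation by $\mathbb E_{u,T}$, we have
$$\mathbb E_{u,T}(-1)^{\ell(P)}=\Pr(Z\text{ carries }\ell).$$

**Lemma 2.6.** (i) *For $0\le u\le u_0$ and every form $\ell$,*
$$|\mathbb E_{u,\Omega}F-(\tfrac12-u)|\le\eta,\qquad|\mathbb E_{u,\Omega}(-1)^{\ell(P)}-u^{t(\ell)}|\le n^{-4}.$$
(ii) *For every space $L$ of forms of dimension at most $kN$, there is $T\subseteq\Omega$ such that*
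$$|\mathbb E_{u,T}(-1)^{\ell(P)}-u^{t(\ell)}|\le n^{-4}\qquad\text{for all }\ell\in L,\ 0\le u\le3/4.$$

*Proof.* (i) By Hoeffding's inequality, $|Z|\le q/2-\eta q$ except with probability at most $e^{-2\eta^2q}$. This probability is smaller than any fixed negative power of $n$. Outside the exceptional event, $P(y)$ is uniform for each $y\notin Z$, which gives the first estimate.

If $t(\ell)\le\eta q$, let $T_\ell$ be a smallest carrier. Outside the exceptional event, (∗) applied to $Z\cup T_\ell$ shows that $Z$ carries $\ell$ exactly when $Z\supseteq T_\ell$. The latter event has probability $u^{t(\ell)}$.

If $t(\ell)>\eta q$, then $u^{t(\ell)}\le2^{-\eta q}$. Generate $Z$ by first choosing a random set $Y$ of density $1/2-\eta$, and then keeping its points with probability $u/(1/2-\eta)\le1-2\eta$. By (∗),
$$\Pr(Z\text{ carries }\ell)\le\Pr(|Y|>q/2)+(1-2\eta)^{\eta q}\le2e^{-2\eta^2q}.$$

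(ii) Let $t_0:=\lceil14\ln n\rceil$, so that $(3/4)^{t_0}\le n^{-4}$. Among the forms $\ell\in L$ with $t(\ell)\le t_0$, choose a basis of their span. Let $T$ be the union of smallest carriers of the basis elements. Then $|T|+t_0\le(kN+1)t_0\le q/2$.

If $\ell\in L$ and $t(\ell)\le t_0$, then $T$ carries $\ell$. By (∗) applied to $T\cup T_\ell$, we have $T_\ell\subseteq T$, and the expectation equals $u^{t(\ell)}$. If $t(\ell)>t_0$, then (∗) shows that both numbers lie in $[0,u^{t_0}]$. □

**Extension to the whole cube.** The next step turns (2.12) into an inequality that holds on a solid cube. To keep the dimension nearly linear, we use probabilistically checkable proofs of proximity with linear proof maps.

**Theorem 2.7** (see [17], with linearity from Section 8.4 there). *For all $\gamma,\alpha>0$ there is $\kappa$ with the following property. Let $W\subseteq\mathbb F_2^m$ be the kernel of a linear map computed by $M\ge m$ two-input XOR gates. There are a linear map $\tau:W\to\mathbb F_2^{M'}$, with $M'\le\kappa M^{1+\gamma}$, and a randomized test that reads at most $\kappa$ bits of a pair $(w,w')$. The test always accepts $(w,\tau w)$ for $w\in W$. It rejects with probability at least $1/2$ whenever $w$ differs from every element of $W$ in at least $\alpha m$ positions.*

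**Lemma 2.8.** *There are forms $\ell_1,\dots,\ell_D$, with $kD\le n^{1+\delta}$, and a real polynomial $\phi\ge0$ on $[-1,1]^D$ such that*
$$|\phi(z(P))-F(P)|\le4\eta\quad\text{for all }P\in\mathcal P,\qquad z(P):=\big((-1)^{\ell_i(P)}\big)_{i\le D}.$$
*The degree of $\phi$ and the sum of the absolute values of its coefficients are at most $K=K(\delta)$.*

*Proof.* By Hoeffding's inequality and a union bound, the indicator of $0\in\mathbb F_q$ is uniformly within $\eta$ of an average of $O(\eta^{-2}\ln q)$ additive characters. Substituting this average in (2.12) and adding $2\eta$ gives
$$F_1(P)=\alpha_0+\sum_{j=1}^m\alpha_j(-1)^{w_j(P)},\qquad F\le F_1\le F+4\eta,\qquad\sum_{j\ge0}|\alpha_j|\le3,$$
where the $w_j$ are forms. Include among them, with $\alpha_j=0$, the binary coordinates of $P$.

Fast multipoint evaluation [18] computes $P\mapsto w(P)$ with $M=q(\ln n)^{O(1)}$ XOR gates, and we may take $M\ge m$. Membership in its image $W$ is checked by re-encoding, with $O(M)$ gates.

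Put $\gamma=\delta/16$ and $h=\lceil1/\gamma\rceil$. Place the bits of $w$, padded with zeros, at the leaves of a tree of depth $h$ and branching $\lceil m^{1/h}\rceil$. Encode the block of bits below each node by a systematic linear code of constant rate and relative distance, computable with linearly many XOR gates [19]. A leaf is encoded by its own bit.

To each edge associate the linear space of consistent pairs of parent and child codewords. The child word is repeated so that the two have comparable lengths, and at the root only messages in $W$ are allowed. Apply Theorem 2.7 to each of these spaces, with $\alpha$ a small absolute constant.

All bits of the codewords and of the proofs are linear in $P$. They are the forms $\ell_i$, and their number is $O(M^{1+2\gamma})\le n^{1+\delta}/k$.

Now let $z\in\{\pm1\}^D$ be arbitrary, read as a bit string. Let $z_{(j)}$ be its entry at leaf $j$, and let $r_j(z)$ be the sum of the rejection probabilities on the path from the root to that leaf. Define
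$$\phi(z):=\alpha_0+\sum_{j\ge1}\big(\alpha_jz_{(j)}+4|\alpha_j|r_j(z)\big).$$
Then $\phi(z(P))=F_1(P)$. Each rejection probability is an average of Boolean functions of boundedly many bits. So the multilinear extension of $\phi$ has bounded degree and bounded coefficient sum.

To prove nonnegativity, decode the word at each node to a nearest allowed codeword. At the root this gives $w(P^*)$ for some $P^*\in\mathcal P$. If $z_{(j)}\ne(-1)^{w_j(P^*)}$, the decoded messages are inconsistent on some edge of the path to $j$. On that edge, every consistent pair differs from the decoded pair in some component. In that component it is at least half the code distance away from the given word. Hence $r_j(z)\ge1/2$.

It follows that $\phi(z)\ge F_1(P^*)\ge0$ at every vertex. By multilinearity, $\phi\ge0$ on $[-1,1]^D$. □

*Remark 2.9.* Theorem 2.7 serves only to bound $D$. Without that bound, one can use all the forms and set
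$$\phi(z):=\sum_PF(P)\Big(\operatorname*{avg}_\ell z_\ell(-1)^{\ell(P)}\Big)^2=\sum_{\ell'}\hat F(\ell')\operatorname*{avg}_\ell z_\ell z_{\ell+\ell'},$$
where the Walsh coefficients satisfy $\sum|\hat F(\ell')|\le5/2$. So the sharpness of (2.2) does not depend on [17–19].

*Proof of Proposition 2.4.* It suffices to treat $d=kD$. Indeed, further variables can be given the uniform distribution. Averaging over them preserves $\mathcal R_n$ and the constraints, and does not increase the error.

Put
$$f(x):=\phi(\zeta_1(x),\dots,\zeta_D(x)),\qquad\zeta_i(x):=\prod_{j\le k}\sin2\pi x_{ij}.$$
Then $f\ge0$ on $\mathbb R^d$, and (2.3) holds with $C=K(1+2\pi kK)^2$. By scaling, it suffices to treat this value of $C$.

By (2.7), $\int|\zeta_i-z_i|\,d\Lambda_z\le2k\eta$. Define $\lambda_u:=\mathbb E_{u,\Omega}\Lambda_{z(P)}$. Lemmas 2.6(i) and 2.8 give
$$\Big|\int f\,d\lambda_u-(\tfrac12-u)\Big|\le c\eta,\qquad0\le u\le u_0. \tag{2.13}$$

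Let $0<s<R\le1/4$, to be chosen below. Consider the complex disk $|u-u_0|<R$ slit along $[u_0-R,u_0]$. Seen from $u_0+s$, the circle has harmonic measure
$$\vartheta=\frac4\pi\arctan\sqrt{s/R},$$
as one checks by mapping onto a half-disk with a square root. Let $\rho$ be the harmonic measure on the slit, normalized to mass one, and set
$$\mu:=\frac12\Lambda+\frac12\int\lambda_u\,\rho(du).$$
Its density is a trigonometric polynomial.

Let $g\in\mathcal R_n$ be nonnegative on the cube, and let $\varepsilon:=\|f-g\|_{\mathcal L_2(\mu)}$. We may assume that $\varepsilon\le1$, so that $\|g\|_{\mathcal L_2(\Lambda)}\le c$. With $\ell_S:=\sum_{i\in S}\ell_i$, define the polynomials
$$G(u):=\sum_Sg_Su^{t(\ell_S)},\qquad H(u):=G(u)-(\tfrac12-u).$$
Lemma 2.5 gives $|H|\le n^4$ on the unit disk. By (2.8) and Lemmas 2.5 and 2.6(i), $|G(u)-\int g\,d\lambda_u|\le c/n$ on $[0,u_0]$. Together with (2.13), this yields
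$$\int|H|\,d\rho\le2\varepsilon+c\eta. \tag{2.14}$$

Next, apply Lemma 2.6(ii) to the span of $\{\ell_i:i\in J\}$, with $J$ from Lemma 2.5. The sets $S\not\subseteq J$ contribute at most $c/n$, so
$$\Big|G(u)-\mathbb E_{u,T}\int g\,d\Lambda_{z(P)}\Big|\le\frac cn,\qquad0\le u\le\frac34. \tag{2.15}$$
The expectation is an average of values of $g$, hence nonnegative. Thus $H(u_0+s)\ge s-3\eta-c/n$, which is at least $s/2$ for both choices of $s$ below.

Let $M_0$ bound $|H|$ on the circle $|u-u_0|=R$. Subharmonicity of $\ln|H|$ and Jensen's inequality give
$$\frac s2\le M_0^\vartheta\Big(\int|H|\,d\rho\Big)^{1-\vartheta}.$$
By (2.14),
$$2\varepsilon+c\eta\ \ge\ \frac s2\Big(\frac s{2M_0}\Big)^{\vartheta/(1-\vartheta)}. \tag{2.16}$$

For $\mu_1$, take $R=1/4$, $s=(\ln n)^{-2}$, and $M_0=n^4$. Then $\vartheta\le c/\ln n$, so the right side of (2.16) is at least $cs$. Since $\eta=o(s)$, (2.4) follows.

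For $\mu_2$, take $R=\ln\ln n/\ln n$ and $s=1/(\ln n\,\ln\ln n)$. If also $g\le C$, then (2.15) gives $|H|\le c$ on $[0,3/4]$. Consider the upper and lower half-disks with center $u_0$ and radius $1/4$. From points within distance $R$ of $u_0$, their arcs have harmonic measure at most $6R$. The two-constants theorem therefore allows
$$M_0=cn^{24R}=c(\ln n)^{24}.$$
Now $\vartheta\le c/\ln\ln n$, so (2.16) again gives $\varepsilon\ge cs$. This is (2.5). □

*Remark 2.10.* Under $\mu_1$ and $\mu_2$, any $k-1$ variables are independent, and $k$ can be made arbitrarily large by decreasing $\delta$. So the product hypothesis in Proposition 2.3(iii) cannot be weakened to independence of any fixed order. Moreover, the frequencies of $f$ are bounded in terms of $\delta$ alone, so conditions on higher Fourier moments do not improve the rate.

## 3. Application to Functional Optimization Problems

For an admissible set $X$ and a functional $\Phi$ with minimizer $f^\circ\in X$, the error of the extended Ritz method is
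$$\Delta_n:=\inf_{g\in\mathcal N_n\cap X}\Phi(g)-\Phi(f^\circ).$$

### 3.1. Rates of Approximate Optimization under Bounds on the Decisions

**Proposition 3.1.** (i) *Let $X=X_I$, let $\Phi$ be Lipschitz in $\mathcal L_2(\mu)$ with constant $K_\Phi$, and let $f^\circ\in\Gamma_{B,C}$. Then $\Delta_n/K_\Phi$ obeys the bounds of Proposition 2.3.*

(ii) *Let $B=[0,1]^d$, $n\ge n_\delta$, and $d\ge n^{1+\delta}$. For $I=[0,\infty)$, there is such a problem with $K_\Phi=1$ and $\Delta_n\ge c_\delta C/(\ln n)^2$. For $I=[0,C]$, there is such a problem with $K_\Phi=3$, with $\Phi$ uniformly convex of modulus $t^2/C$, and with*
$$\Delta_n\ge\frac{c_\delta C}{\ln n\,\ln\ln n}.$$

*Proof.* (i) One has $\Delta_n\le K_\Phi e_n(f^\circ,I,\mu)$.

(ii) Take $f$ from Proposition 2.4. For the half-line, use $\Phi(g)=\|g-f\|_{\mathcal L_2(\mu_1)}$. For the bounded interval, use
$$\Phi(g)=\|g-f\|_{\mathcal L_2(\mu_2)}+C^{-1}\|g-f\|^2_{\mathcal L_2(\mu_2)}.$$
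Its Lipschitz constant on $X$ is at most $3$, because $\|g-f\|\le C$ there. The quadratic term supplies the modulus of convexity. In both cases $f^\circ=f$, and (2.4) or (2.5) applies. □

Thus Lipschitz continuity, uniform convexity, and a minimizer in Barron's class do not yield the rate $n^{-1/2}$ of [1, Proposition 3.2], or any polynomial dimension-independent rate, once the suboptimal solutions must respect a box constraint.

### 3.2. Rates of Approximate Optimization under Shape Constraints

**Proposition 3.2.** *Let $n\ge n_\delta$, $d\ge n^{1+\delta}$, and $B=[0,1]^{d+1}$. Let $X$ be either the set of functions on $B$ that are nondecreasing in every variable, or the set of convex functions on $B$. There are $f^\circ\in\Gamma_{B,C}\cap X$ and a probability measure $\mu$ such that*
$$\|f^\circ-g\|_{\mathcal L_2(\mu)}\ge\frac{c'_\delta C}{(\ln n)^2}\qquad\text{for all }g\in\mathcal R_n\cap X.$$
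*In particular, $\Delta_n$ obeys this lower bound for $\Phi(g)=\|g-f^\circ\|_{\mathcal L_2(\mu)}$.*

*Proof.* Take $f$ and $\mu_1$ from Proposition 2.4 with $C=1$. Put
$$w_i:=\sum_\omega|\hat f(\omega)|(1+\|\omega\|_1)|\omega_i|,\qquad W(v):=\sum_iw_iv_i^2.$$
Then $\sum_iw_i\le1$ and $|\partial_if|\le w_i$. The Cauchy–Schwarz inequality gives $|\partial_v^2f|\le W(v)$. Since $f\ge0$ on $\mathbb R^d$, Taylor's formula then gives $(\partial_vf)^2\le2fW(v)$.

Consider
$$f_1(x_0,x):=x_0f(x)+\sum_iw_ix_i,\qquad f_2(x_0,x):=x_0^2f(x)+3W(x).$$
The function $f_1$ is nondecreasing in every variable. The second derivative of $f_2$ in a direction $(v_0,v)$ is at least
$$2fv_0^2-4|v_0|\sqrt{2fW(v)}+5W(v)\ge0,$$
so $f_2$ is convex on $B$. Replacing $t$ and $t^2$ by smooth compactly supported extensions from $[0,1]$ shows that both functions agree on $B$ with elements of $\Gamma_{B,c}$.

Let $\mu$ be the product of the uniform measure on $\{0,1/2,1\}$ and $\mu_1$. The operators
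$$g\mapsto g(1,\cdot)-g(0,\cdot),\qquad g\mapsto2g(1,\cdot)-4g(\tfrac12,\cdot)+2g(0,\cdot)$$
map $\mathcal L_2(\mu)$ to $\mathcal L_2(\mu_1)$ with norms bounded by an absolute constant, and they preserve $\mathcal R_n$. The first sends $f_1$ to $f$ and monotone functions to nonnegative ones. The second sends $f_2$ to $f$ and convex functions to nonnegative ones. Apply (2.4) and rescale. □

### 3.3. Comparison with Fixed-Basis Schemes

For $d\ge2(n+1)$ and the uniform measure, every span of $n$ fixed basis functions is at distance at least $C/4\pi$ from one of the nonnegative functions $C(1+\cos2\pi x_i)/2\pi$. This is the orthogonality argument of [1, Proposition 2.4], with the constant function added to the basis.

So, for large $n$ and $d\ge n^{1+\delta}$, the worst-case errors over all measures on the cube compare as follows.

| Scheme | No constraint | Sign constraint |
|---|---|---|
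| Fixed basis | $\Theta(C)$ | $\Theta(C)$ |
| Variable basis | $O(C/\sqrt n)$ | $\Theta(C/(\ln n)^2)$ |

## 4. Discussion

The optimal dimension-independent rate for Barron's class under a sign constraint is $(\ln n)^{-2}$. The transition occurs at about one unit per variable. The worst-case error is logarithmic for $n\le d^{1-\delta}$ and polynomially small for $n\ge d^{1+\delta}$. The same holds with $d'$ in place of $d$ for the functions of $d'$ unknown variables considered in [1], since one can restrict to the active variables.

For interval constraints there are three ways to recover a polynomial rate. One can accept a factor $d$ in the number of units, assume independent variables, or project the output onto $I$. The projection restores the bound of Theorem 2.1, but it adds a second nonlinear layer. One extra unit in that layer therefore reduces the dimension-independent size from $\exp(\Theta(\varepsilon^{-1/2}))$ to $O(\varepsilon^{-2})$. Monotonicity and convexity cannot be enforced by such a pointwise projection.

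The measures in Proposition 2.4 are specially constructed and depend on $n$. For product measures, it remains open whether the exponent $1/4$ is optimal. The bounds for box constraints differ by a factor $\ln\ln n$, and no matching upper bounds are proved here for shape constraints.
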